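# A Square-Root Law for the Bias and Mixing Time of Asynchronous Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous Gibbs sampling lets many threads update one model without locks. De Sa, Olukotun and Ré bounded its bias and mixing time under Dobrushin's condition, and both bounds pay for a union bound over the variables. We show that for models with soft constraints and bounded outgoing influence, the number of variables can be replaced by its square root, even when the delays are as long as a full pass over the model. This at least halves the leading term of the mixing time bound, and it reduces the bias bound for events on $\omega$ of the $n$ variables from $O(\omega\tau/n)$ to $O(\sqrt\omega\,\tau/n)$, where $\tau$ bounds the expected delay. Examples show that both results are optimal, the mixing time up to an additive $O(n)$.

## 1 Introduction

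Gibbs sampling draws from a distribution $\pi$ on $n$ variables by repeatedly resampling one variable given the others. In its asynchronous form, called Hogwild!-Gibbs (Algorithm 1), several threads do this at once, so an update may use values that are out of date.

> **Algorithm 1: Hogwild!-Gibbs.** Each thread repeats the following without locks.
> 1. Choose $i$ uniformly from $\{1,\dots,n\}$.
> 2. Read a possibly stale copy $v$ of the state.
> 3. Overwrite variable $i$ with a draw from $\pi_i(\cdot\mid v)$.

Stale reads can bias the samples and slow down mixing. De Sa, Olukotun and Ré [1] controlled both effects for models with total influence $\alpha<1$. In terms of delay parameters $\tau$ and $\tau^*$, they showed that events on $\omega$ variables have bias at most $\omega\alpha\tau/((1-\alpha)n)$, and that
$$t_{\rm mix}(\epsilon)\le \frac{n+\alpha\tau^*}{1-\alpha}\log\frac n\epsilon. \tag{1}$$

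Their proofs couple two samplers and add up the probabilities that individual variables disagree. This ignores the noise in the sampler, which can hide about $\sqrt\omega$ scattered disagreements among $\omega$ variables. The difficulty in using that noise is that the disagreements are correlated with the state. Moreover, the asynchronous process is not reversible, is not a Markov chain on states, and has no known stationary distribution.

We overcome this under two further assumptions on the model. Conditional probabilities must be bounded below, and the results are false without this. The total effect of each variable on the others must also be bounded, which is automatic when influences are symmetric. Our contributions are as follows.

- We bound the bias of every event on $\omega$ variables by $O(\sqrt\omega\,\tau/n)$. This order is optimal for all $2\le\omega\le n$ and all integer delays $1\le\tau\le n/\sqrt\omega$.
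- For delays of size $O(n)$, we prove that $t_{\rm mix}(\epsilon)\le\frac{n}{2\gamma}\log n+O(n)$ for fixed $\epsilon$, where $1-\gamma=\alpha(1+\tau^*/n)^\gamma$. The leading term is at most half of that in (1).
- For every $\alpha$ and every constant delay of size $O(n)$, we give a model whose mixing time matches this bound up to $O(n)$.

## 2 Related Work

Lock-free Gibbs sampling was used by Smola and Narayanamurthy [3] and takes its name from lock-free stochastic gradient descent [4]. Johnson, Saunderson and Willsky [5] analyzed the Gaussian case, and Terenin, Simpson and Draper [6] studied a variant with a correction step. The closest work is [1], from which we take the delay model and the measures of error. Daskalakis, Dikkala and Jayanti [2] extended it by coupling the sequential and asynchronous samplers within expected Hamming distance $O(\tau\log n)$, and they deduced bias bounds for Lipschitz functions and polynomials. They do not improve (1) or the bound for arbitrary events on $\omega$ variables.

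For sequential samplers, the factor $1/2$ is familiar from the study of cutoff. Levin, Luczak and Peres [7] obtained it for the Curie–Weiss model. Lubetzky and Sly [8] located the mixing time of the Ising model on any graph of maximum degree $\Delta$ when $\beta\Delta$ is below a small absolute constant, and Yang and Sly [9] treat the Potts model. Pedrotti and Salez [10] prove cutoff under a curvature condition, using log-Lipschitz regularity, without giving its location. None of these results allows stale reads. For Langevin sampling, bias bounds that depend on the number of observed coordinates were proved in [11, 12].

Several of our tools adapt known ideas. The linear recursion for influences goes back to Dobrushin [13]. Bounding gradients by a variance is the reverse Poincaré argument of Bakry–Émery theory [14]. Our Lemma 5 is a discrete analogue of Wang's dimension-free Harnack inequality [15]. Such inequalities are usually derived from curvature, and the main work here is to obtain them from influence bounds for a process with delays.

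## 3 Modeling Asynchronicity

Let $\pi$ be a distribution on $\mathcal A^n$, with $\mathcal A$ finite and $n\ge2$. Write $\pi_i(\cdot\mid x)$ for the conditional distribution of variable $i$ given the other entries of $x$.

Let $X_t$ be the state after $t$ writes. Step $t\ge1$ chooses a variable $I_t$ uniformly at random. It reads each variable $j$ as it was at time
$$\rho(j,t)=\max(0,\;t-1-\tau_{j,t}),$$
and resamples $I_t$ given these values. The delays $\tau_{j,t}$ are nonnegative integers, and sequential Gibbs sampling is the case where they all vanish. We write $P^{(t)}\mu_0$ for the law of $X_t$ when $X_0\sim\mu_0$.

The delays may be random and may depend on each other. We assume that they are independent of $X_0$ and of the sampler's random choices. The coupling proofs in [1] also treat them this way. Let $\mathcal D_t$ be the $\sigma$-field generated by the delays of steps $1,\dots,t$. The parameters $\tau$ and $\tau^*$ are bounds of the form
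$$\mathbf E[\tau_{j,t}\mid\mathcal D_{t-1}]\le\tau,\qquad \mathbf E[e^{\tau_{j,t}/n}\mid\mathcal D_{t-1}]\le1+\tau^*/n.$$

**Definition 1 (Admissible Model).** Let $C_{ij}$ be the maximum of $\|\pi_i(\cdot\mid x)-\pi_i(\cdot\mid y)\|_{\rm TV}$ over states $x,y$ that differ only at $j$. Let $0<\alpha<1$, $b>0$ and $\chi\ge1$. We call $\pi$ *$(\alpha,b,\chi)$-admissible* if

1. every row of $C$ has sum at most $\alpha$;
2. $\pi_i(a\mid x)\ge b$ for all $i,a,x$;
3. every column of $(\mathrm{Id}-C)^{-1}$ has sum at most $\chi$.

The first item is Dobrushin's condition as used in [1]. The third holds with $\chi=1/(1-\alpha)$ if the columns of $C$ also have sum at most $\alpha$, a bound that is used in [2]. There is no assumption on the degree or geometry of the model.

## 4 The First Improvement: Bias

We measure bias with the notions introduced in [1].

**Definition 2 (Sparse Variation Distance and Estimation Time).** The distance $\|\mu-\nu\|_{{\rm SV}(\omega)}$ is the maximum of $|\mu(A)-\nu(A)|$ over events $A$ that depend on at most $\omega$ variables. The time $t_{{\rm SE}(\omega)}(\epsilon)$ is the least $t$ such that $\|P^{(t)}\mu_0-\pi\|_{{\rm SV}(\omega)}\le\epsilon$ for all $\mu_0$.

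### 4.1 Bias Example

Let $n$ be even, and let $\pi$ consist of $n/2$ independent pairs of $\pm1$ variables, each pair having law $(1+\alpha x_1x_2)/4$. This model is $(\alpha,\frac{1-\alpha}2,\frac1{1-\alpha})$-admissible. If the two variables of a pair are updated at nearly the same time, their correlation drops from $\alpha$ to at most $\alpha^2$. Counting the pairs that agree detects this.

**Statement 1.** *For this model, let every delay equal $R$, where $1\le R<n$. There is $K=K(\alpha)$ such that for all $t\ge n$ and $2\le\omega\le n$,*
$$\|P^{(t)}\pi-\pi\|_{{\rm SV}(\omega)}\ge\frac1K\min\Big(1,\frac{\sqrt\omega\,R}{n}\Big).$$

### 4.2 Bounding the Bias

Up to a constant factor, no admissible model is worse than this example.

**Theorem 1.** *Let $\pi$ be $(\alpha,b,\chi)$-admissible, and let the delays satisfy the expected-value bound $\tau$. There is $K=K(\alpha,b,\chi)$ such that for all $\mu_0$, $t$ and $1\le\omega\le n$,*
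$$\|P^{(t)}\mu_0-\pi\|_{{\rm SV}(\omega)}\le K\sqrt\omega\,\Big(e^{-(1-\alpha)t/n}+\frac{\alpha\tau}{n}\Big).$$
*In particular, if $2K\sqrt\omega\,\alpha\tau/n\le\epsilon<1$, then*
$$t_{{\rm SE}(\omega)}(\epsilon)\le\Big\lceil\frac n{1-\alpha}\log\frac{2K\sqrt\omega}{\epsilon}\Big\rceil.$$

Theorem 2 of [1] guarantees small bias for events on $o(n/\tau)$ variables. Theorem 1 raises this to $o((n/\tau)^2)$. For example, with delays of order $n^{2/3}$, it covers events on $o(n^{2/3})$ variables instead of $o(n^{1/3})$. It needs no bound on the maximum delay.

## 5 The Second Improvement: Mixing Times

Statement 1 shows that once the delays reach order $\sqrt n$, the sampler can stay bounded away from $\pi$ in total variation. Mixing is therefore defined, as in [1], by how fast the sampler forgets its starting point.

**Definition 3 (Mixing Time).** The time $t_{\rm mix}(\epsilon)$ is the least $t$ such that $\|P^{(t)}\mu_0-P^{(t)}\pi\|_{\rm TV}\le\epsilon$ for all $\mu_0$.

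The relevant rate is the unique $\gamma\in(0,1-\alpha]$ that solves
$$1-\gamma=\alpha\,(1+\tau^*/n)^{\gamma}. \tag{2}$$
Since $(1+x)^\gamma\le1+\gamma x$, we always have $n/\gamma\le(n+\alpha\tau^*)/(1-\alpha)$.

### 5.1 Mixing Time Example

Draw $p$ from the Beta distribution with both parameters equal to $(n-1)(1-\alpha)/(2\alpha)$. Given $p$, set each variable independently to $+1$ with probability $p$ and to $-1$ otherwise. The resulting distribution satisfies
$$\mathbf E_\pi[x_i\mid x_j,\,j\ne i]=\frac{\alpha}{n-1}\sum_{j\ne i}x_j,$$
so it is $(\alpha,\frac{1-\alpha}2,\frac1{1-\alpha})$-admissible.

**Statement 2.** *For this model, let every delay equal $R\le\Lambda n$, and take $\tau^*=n(e^{R/n}-1)$. There is $K=K(\alpha,\Lambda)$ such that*
$$t_{\rm mix}(1/4)\ge\frac n{2\gamma}\log n-Kn.$$

### 5.2 Bounding the Mixing Time

Our main result says that this example is the slowest, up to $O(n)$ steps.

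**Theorem 2.** *Let $\pi$ be $(\alpha,b,\chi)$-admissible. Let the delays satisfy the bound $\tau^*$ and never exceed $\Lambda n$. There is $K=K(\alpha,b,\chi,\Lambda)$ such that for all initial distributions $\mu_0,\nu_0$, all $1\le\omega\le n$ and all $t\le n^{5/4}$,*
$$\|P^{(t)}\mu_0-P^{(t)}\nu_0\|_{{\rm SV}(\omega)}\le K\sqrt\omega\,e^{-\gamma t/n}.$$
*Consequently, whenever the right side below is at most $n^{5/4}$,*
$$t_{\rm mix}(\epsilon)\le\Big\lceil\frac n\gamma\log\frac{K\sqrt n}{\epsilon}\Big\rceil.$$

We may always take $\tau^*\le n(e^\Lambda-1)$. For large $n$, the restriction to $n^{5/4}$ steps then excludes only errors $\epsilon\le\exp(-\Omega(n^{1/4}))$.

Both theorems fail without a lower bound on conditional probabilities. Take independent variables, each uniform on $n^2$ values, and no delays. A variable that still has its initial value reveals the starting state, so by the coupon collector's problem mixing takes $(1-o(1))n\log n$ steps.

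### 5.3 A Positive Example: Ising Model

Consider an Ising model with bounded external fields on any graph of maximum degree $\Delta$, and suppose $\Delta\tanh\beta\le\alpha<1$. Then $C_{ij}\le\tanh\beta$ on edges and $C_{ij}=0$ elsewhere, so we can take $\chi=1/(1-\alpha)$. Also $\beta\Delta\le\operatorname{artanh}\alpha$, so $b$ does not depend on $n$ or $\Delta$. For fixed $\epsilon$ and delays of size $O(n)$, Theorem 2 gives
$$t_{\rm mix}(\epsilon)\le\frac{n+\alpha\tau^*}{2(1-\alpha)}\log n+O(n).$$

### 5.4 Proof Outline

Fix an event on $\omega$ variables at time $T$. We follow the sensitivity of its probability to each variable backward in time.

Over the last $n$ steps, a variance argument shows that the sensitivities sum to $O(\sqrt\omega)$. We would like Dobrushin's recursion to shrink this sum at rate $\gamma$. However, that recursion evaluates each sensitivity at its own worst state, which brings back the factor $\omega$.

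To avoid this, we bound each sensitivity by a function that changes only by a small factor when a variable is altered. A Harnack inequality shows that such a bound exists with comparable $L^2$ norm. These factors tend to $1$ exponentially fast as we move backward in time, so their accumulated cost is a constant and the rate $\gamma$ is preserved.

## 6 Conclusion

For admissible models, we determined the worst-case bias of Hogwild!-Gibbs up to a constant factor and its worst-case mixing time up to $O(n)$ steps. The constants in our proofs are large, and we have not tried to optimize them. We do not know whether the dependence on $\chi$, or on $\Lambda$ in Theorem 2, can be removed. The bounds of [1] need neither.

## A Proofs

We state six lemmas in A.1, deduce the results of the paper in A.2 and A.3, and prove the lemmas in A.4. The letter $K$ denotes a constant that may change from line to line. It depends only on $\alpha,b,\chi$, and on $\Lambda$ or $\Lambda'$ where these appear. We take $\Lambda$ to be a positive integer and set $L=\Lambda n$.

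### A.1 Statements of Lemmas

In all the lemmas, the delays are fixed numbers.

A *history* at time $t$ is any array $h=(h_{j,r})$ with entries in $\mathcal A$, indexed by variables $j$ and rows $0\le r\le t$. It need not be reachable by the sampler. We call $(j,r)$ a *cell*, and we say that step $s$ *reads* the cells $(j,\rho(j,s))$.

An *update* is a pair $z=(i,a)$. The history $hz$ is obtained by appending a copy of the last row of $h$ with entry $i$ set to $a$. We write $h^\circ$ for the result of appending an unchanged copy. For each $i$, there is a value $a$ with $h^\circ=h(i,a)$.

Given $h$ at time $t-1$, the update $(i,a)$ has probability $p_t(z\mid h)=\pi_i(a\mid v)/n$, where $v$ is the vector read from $h$. We use $\mathbf P_h$, $\mathbf E_h$ and the $L^p$ norm $\|\cdot\|_{p,h}$ for the sampler continued from $h$, and $H_t$ for its history. For $h$ at time $r$, let $P_{r,t}\varphi(h)=\mathbf E_h\varphi(H_t)$.

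Suppose the vectors read from $h$ and $h'$ at step $t$ differ only on a set $J$ of variables. Writing $\operatorname{osc}$ for maximum minus minimum, Definition 1 gives
$$p_t((i,a)\mid h')\le\Big(1+\frac1b\sum_{j\in J}C_{ij}\Big)p_t((i,a)\mid h), \tag{3}$$
$$\Big|\sum_z\big(p_t(z\mid h')-p_t(z\mid h)\big)\varphi(z)\Big|\le\frac1n\sum_i\sum_{j\in J}C_{ij}\operatorname{osc}_a\varphi(i,a). \tag{4}$$

The first lemma controls the likelihood ratios that come from (3).

**Lemma 1.** *For fixed sets $J_s$ of variables, indexed by a finite range of steps, let*
$$Z=\prod_s\Big(1+\frac1b\Big(\mathbf 1\{I_s\in J_s\}+\sum_{j\in J_s}C_{I_sj}\Big)\Big).$$
*Then $\mathbf EZ^{12}\le\exp(\frac Kn\sum_s|J_s|)$ and $Z\ge2^{\#\{s\,:\,I_s\in J_s\}}$.*

We write $Z_J$ when every $J_s$ equals $J$. The next lemma says that the current state reveals little about which variables were just updated.

**Lemma 2.** *Let $t\ge n$ and $t-n<r\le t$. For any initial distribution, any variable $j$ and any function $\varphi\ge0$ of the state,*
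$$\mathbf E[\varphi(X_t)\mathbf 1\{I_r=j\}]\le\frac Kn\big(\mathbf E\varphi(X_t)^2\big)^{1/2}.$$

Now fix a time $T$ and a function $f:\mathcal A^n\to[0,1]$ that depends only on a set $S$ of at most $\omega$ variables. For $h$ at time $t\le T$, put $F_t(h)=\mathbf E_hf(X_T)$. The *sensitivity* to variable $j$ is
$$g_{j,t}(h)=\max\{|F_t(h')-F_t(h)|:\ h'\text{ differs from }h\text{ only in cells of variable }j\}.$$

**Lemma 3 (Short Horizons).** *Fix $\Lambda'\ge1$.*

*(a) There is a nonnegative matrix $B$ with row sums at most $K$ such that, whenever $r\le t\le T$ and $t-r\le\Lambda'n$,*
$$g_{j,r}(h)\le\sum_vB_{vj}\,\|g_{v,t}(H_t)\|_{3/2,h}.$$

*(b) If $1\le m=T-r\le\Lambda'n$, then for every distribution $\nu$ of histories at time $r$,*
$$\sum_j\|g_{j,r}\|_{L^2(\nu)}\le K\sqrt{\omega n/m}.$$

In the remaining lemmas, all delays are at most $L$. At time $t$, give each cell the weight
$$\mathrm{wt}_t(j,r)=\mathbf 1\{r=t\}+\tfrac1n\,\#\{s>t:\rho(j,s)=r\}.$$
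Let $d(h,h')$ be the total weight of the cells where $h$ and $h'$ differ. Cells of positive weight lie in rows $r\ge t-L$, and the cells of one variable have total weight at most $\Lambda+2$.

We consider only functions that depend on the cells of positive weight alone. The functions $F_t$ and $g_{j,t}$ have this property, and $P_{r,t}$ preserves it. A positive function $\Psi$ is *$\delta$-smooth* if $\Psi(h')\le e^{\delta d(h,h')}\Psi(h)$ for all $h,h'$.

**Lemma 4 (Contraction).** *There are constants $\delta_0,\sigma>0$ such that, if $\Psi$ is $\delta$-smooth at time $t$ and $\delta\le\delta_0$, then $P_{r,t}\Psi$ is $K\delta e^{-\sigma(t-r)/n}$-smooth for every $r\le t$.*

**Lemma 5 (Harnack Inequality).** *There is an integer $\ell\le Kn$ such that, for all $t$, all $\varphi\ge0$ and all $h,h'$ at time $t$,*
$$P_{t,t+\ell}\varphi(h')\le Ke^{\delta_0d(h,h')}\big(P_{t,t+\ell}(\varphi^{4/3})(h)\big)^{3/4}.$$

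These combine into the estimate behind both theorems.

**Lemma 6 (Square-Root Estimate).** *Let $0<\gamma\le1$ and $0\le\epsilon_0\le1/2$. Suppose that numbers $y_{i,s}\in[1-\epsilon_0,1+\epsilon_0]$ satisfy, for all $i$ and $1\le s\le T$,*
$$e^{\gamma/n}\Big[\Big(1-\frac1n\Big)y_{i,s-1}+\frac1n\sum_jC_{ij}e^{\gamma\tau_{j,s}/n}\Big]\le y_{i,s}. \tag{5}$$
*Then for every distribution $\nu$ of states,*
$$\sum_j\|g_{j,0}\|_{L^2(\nu)}\le K\sqrt\omega\,\Big(1+\sqrt{\tfrac n{T+1}}\Big)\exp\Big(-\frac{\gamma T}n+\frac{K\epsilon_0T}n\Big).$$
*The same bound holds for $\operatorname{osc}F_0$.*

### A.2 Proofs of Bias Results

**Proof of Theorem 1.** Call the final time $T$. If $T<2n$, the bound is trivial for $K\ge e^2$, so let $T\ge2n$.

Let $f$ be the indicator of an event on at most $\omega$ variables. Let $f_s(x)$ be its expectation after $T-s$ steps of the *sequential* sampler started at $x$. Let $\nabla_if_s(x)$ be the largest change in $f_s$ caused by altering entry $i$ of $x$.

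With zero delays, (5) holds for $y\equiv1$ and $\gamma=1-\alpha$. Lemma 6 therefore gives, for every $\nu$,
$$\sum_i\|\nabla_if_s\|_{L^2(\nu)}\le K\sqrt\omega\,\beta_{T-s},\qquad \beta_m=\Big(1+\sqrt{\tfrac n{m+1}}\Big)e^{-(1-\alpha)m/n}. \tag{6}$$
Note that $\sum_{m\ge0}\beta_m\le Kn$.

Since $\pi(f_n)=\pi(f)$, the asynchronous sampler satisfies
$$\mathbf Ef(X_T)-\pi(f)=\big[\mathbf Ef_n(X_n)-\pi(f_n)\big]+\sum_{s=n+1}^T\mathbf E\big[f_s(X_s)-f_{s-1}(X_{s-1})\big].$$
By Lemma 6, the first bracket is at most $\operatorname{osc}f_n\le K\sqrt\omega\,e^{-(1-\alpha)T/n}$ in absolute value.

For the sum, condition on all the delays, and let $\nu_{s-1}$ be the conditional law of $X_{s-1}$. The term with index $s$ compares an update from stale values with one from current values. As in (4), its absolute value is at most
$$\frac2n\sum_{i,j}C_{ij}\,\mathbf E\big[\mathbf 1\{X_{j,\rho(j,s)}\ne X_{j,s-1}\}\,\nabla_if_s(X_{s-1})\big].$$
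If $\tau_{j,s}\le n$, the indicator requires $I_r=j$ for one of the $\tau_{j,s}$ steps before $s$, and we apply Lemma 2 to each of them. If $\tau_{j,s}>n$, we bound the indicator by $\tau_{j,s}/n$. Hence the term is at most
$$\frac K{n^2}\sum_{i,j}C_{ij}\,\tau_{j,s}\,\|\nabla_if_s\|_{L^2(\nu_{s-1})}.$$

The law $\nu_{s-1}$ is $\mathcal D_{s-1}$-measurable. Averaging over the delays and using (6) bounds the term by $K\alpha\tau\sqrt\omega\,\beta_{T-s}/n^2$. Summing over $s$ proves the first claim, and the second follows directly. ∎

**Proof of Statement 1.** An update writes the value read from the partner variable, multiplied by an independent sign of mean $\alpha$. Given $I_1,\dots,I_t$, the pairs are independent, and each has $\mathbf E[x_1x_2]\le\alpha$.

Say that a pair *collides* if, in the last $n$ steps, each of its variables is updated exactly once and these two steps are at most $R$ apart. Then neither update sees the other, so the pair has $\mathbf E[x_1x_2]\le\alpha^2$.

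There are $R(2n-R-1)\in[nR,2nR]$ ordered choices for the two steps. So a given pair collides with probability at least $e^{-2}R/n$, and two given pairs both collide with probability at most $4R^2/n^2$.

Consider $k=\lfloor\omega/2\rfloor$ pairs. Put $p=(1+\alpha)/2$, and define $\theta>0$ by $p(1-\theta)=(1+\alpha^2)/2$. Let $N_1,\dots,N_k$ be independent Bernoulli$(p)$ variables with sum $N$, independent of everything else. Let $Y_i$ be the indicator that pair $i$ collides, times an independent Bernoulli$(\theta)$ variable.

Under $\pi$, the number of agreeing pairs has the law of $N$. Under $P^{(t)}\pi$, it is stochastically dominated by $N-\sum_iN_iY_i$.

Let $l=\lceil pk\rceil$ and $D=Y_1+\dots+Y_l$. The $Y_i$ are exchangeable. So the two probabilities of the event that at least $l$ pairs agree differ by at least
$$\sum_{u\ge0}\mathbf P(N=l+u)\,\mathbf P(D>u).$$
Put $M=1+\min(k-l,\lfloor\sqrt k\rfloor)$, so that $M\ge\sqrt k/K$. By Stirling's formula, $\mathbf P(N=l+u)\ge1/(K\sqrt k)$ for $0\le u<M$. The difference is thus at least $\mathbf E\min(D,M)/(K\sqrt k)$.

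The collision estimates give $\mathbf ED\ge kR/(Kn)$ and $\mathbf ED^2\le\mathbf ED+K(\mathbf ED)^2$. By Cauchy–Schwarz,
$$\mathbf E\min(D,M)\ge\frac{(\mathbf ED)^2}{\mathbf ED+\mathbf ED^2/M}\ge\frac1K\min(\mathbf ED,M).$$
This proves the statement. ∎

### A.3 Proofs of Mixing Time Results

**Proof of Theorem 2.** Call the final time $T$. The case $T<n$ is trivial, so let $n\le T\le n^{5/4}$.

Put $\psi_{i,s}=\sum_jC_{ij}e^{\gamma\tau_{j,s}/n}$. By Jensen's inequality and (2),
$$\mathbf E[\psi_{i,s}\mid\mathcal D_{s-1}]\le\alpha(1+\tau^*/n)^\gamma=1-\gamma.$$
Let $\xi_{i,s}=\psi_{i,s}-\mathbf E[\psi_{i,s}\mid\mathcal D_{s-1}]$. These are martingale differences bounded by $e^\Lambda$. Let $\lambda=e^{\gamma/n}(1-1/n)$, which is at most $e^{-\alpha/n}$, and define
$$y_{i,s}=1+\frac{e^{\gamma/n}}n\sum_{r=1}^s\lambda^{s-r}\xi_{i,r}.$$
These numbers satisfy (5), because $\psi_{i,s}\le1-\gamma+\xi_{i,s}$ and $e^{\gamma/n}(1-\gamma/n)\le1$.

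The squares of the coefficients of the $\xi_{i,r}$ sum to at most $K/n$. Take $\epsilon_0=n^{-1/3}/2$. By Azuma's inequality, the probability that $|y_{i,s}-1|>\epsilon_0$ for some $i$ and some $s\le T$ is at most
$$2n^{9/4}e^{-n^{1/3}/K}\le Ke^{-n^{1/4}}\le Ke^{-\gamma T/n}.$$

Outside this event Lemma 6 applies, and $\epsilon_0T/n\le1$. It gives $\operatorname{osc}F_0\le K\sqrt\omega\,e^{-\gamma T/n}$ for the indicator of any event on $\omega$ variables. Averaging over the delays and the initial states proves the first claim. Taking $\omega=n$ and $\nu_0=\pi$ proves the second. ∎

**Proof of Statement 2.** Start from the all-plus state. By symmetry, $m_t=\mathbf EX_{i,t}$ does not depend on $i$. Setting $m_t=1$ for $t\le0$, we have
$$m_t=\Big(1-\frac1n\Big)m_{t-1}+\frac\alpha n\,m_{t-1-R}.$$
Equation (2) gives $\alpha(1-\gamma/n)^{-R}\ge\alpha e^{\gamma R/n}=1-\gamma$. By induction, $m_t\ge(1-\gamma/n)^{t+R}$ for all $t\ge-R$. In particular, $m_t\ge e^{-\gamma t/n}/K$ for $0\le t\le\frac n{2\gamma}\log n$.

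Let $\Sigma=\sum_iX_{i,t}$. Apply Lemma 4 to $e^{\delta\Sigma/2}$ and let $\delta\to0$. This shows that $\mathbf E[\Sigma\mid H_r]$ is $Ke^{-\sigma(t-r)/n}$-Lipschitz for $d$. Any two outcomes of step $r$ are within distance $2(\Lambda+2)$. Summing the variances of the martingale increments gives $\operatorname{Var}\Sigma\le Kn$.

The all-minus start is the mirror image. By Chebyshev's inequality, the sign of $\Sigma$ shows that the two laws are at total variation distance at least $1-K/(nm_t^2)$. Since $\gamma\ge1/K$, this exceeds $1/2$ for all $t\le\frac n{2\gamma}\log n-Kn$. At such times the two laws cannot both be within $1/4$ of $P^{(t)}\pi$. ∎

### A.4 Proofs of Lemmas

**Proof of Lemma 1.** Write the factor for step $s$ as $1+x_s(I_s)$. Then $0\le x_s(i)\le2/b$, so $(1+x_s(i))^{12}\le1+Kx_s(i)$. The columns of $\mathrm{Id}+C$ have sum at most $\chi$, so $\sum_ix_s(i)\le\chi|J_s|/b$. The $I_s$ are independent and uniform, which gives the first claim. The second holds because $1+1/b\ge2$. ∎

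**Proof of Lemma 2.** Condition on the history at time $t-n$, and fix $r'\in(t-n,t]$. Transform the sequence of the last $n$ updates as follows. Exchange the variables chosen at steps $r$ and $r'$. Then reassign the written values so that each variable receives the same sequence of values as before.

This map is an involution, and it preserves $X_t$. It changes the history only in the variables $J=\{I_r,I_{r'}\}$.

Steps that update a variable outside $J$ keep their update, so (3) applies to them. The probability of any other step changes by a factor of at most $1/b$. Hence the original sequence is at most $Z_J$ times as likely as its image, where $Z_J$ is taken over these $n$ steps. This gives
$$\mathbf E[\varphi(X_t)\mathbf 1\{I_r=j\}]\le\mathbf E[\varphi(X_t)\mathbf 1\{I_{r'}=j\}Z_{\{j,I_r\}}].$$

Average over $r'$. The number of updates of $j$ is at most $Z_{\{j,I_r\}}$, so the left side is at most $\frac1n\mathbf E[\varphi(X_t)Z_{\{j,I_r\}}^2]$. Conditioning on $I_r$ affects one bounded factor of the product, so Lemma 1 gives $\mathbf EZ_{\{j,I_r\}}^4\le K$. Cauchy–Schwarz completes the proof. ∎

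**Proof of Lemma 3.** For $h$ at time $t-1$, let $G_{i,t}(h)=\operatorname{osc}_aF_t(h(i,a))$. Inside expectations, $G_{i,t}$ means $G_{i,t}(H_{t-1})$.

*Part (a).* For $h,h'$ at time $t-1$,
$$F_{t-1}(h')-F_{t-1}(h)=\sum_zp_t(z\mid h')\big[F_t(h'z)-F_t(hz)\big]+\sum_z\big(p_t(z\mid h')-p_t(z\mid h)\big)F_t(hz).$$
By (3) and (4), it follows that
$$g_{j,t-1}(h)\le\mathbf E_h\big[(1+C_{I_tj}/b)\,g_{j,t}(H_t)\big]+\frac1n\sum_iC_{ij}G_{i,t}(h). \tag{7}$$
Also $G_{i,t}(h)\le2g_{i,t}(h(i,a))$ for every $a$. Define random matrices
$$M_t(k,j)=(1+C_{I_tj}/b)\mathbf 1\{k=j\}+2C_{kj}\mathbf 1\{k=I_t\},\qquad M_{r,t}=M_t\cdots M_{r+1}.$$
Iterating (7) gives $g_{j,r}(h)\le\sum_v\mathbf E_h[M_{r,t}(v,j)\,g_{v,t}(H_t)]$.

Expand $M_{r,t}(v,j)$ over paths $j=i_0,i_1,\dots,i_k=v$ and times $r<t_1<\dots<t_k\le t$ with $I_{t_l}=i_l$. Fix a path, and let $J$ be its set of variables. The number of possible time sequences is at most $Z_J$, and the product of the diagonal factors is also at most $Z_J$. The probability that some time sequence exists is at most $(\Lambda')^k/k!$.

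By Hölder's inequality and Lemma 1, the contribution of the path has $L^3$ norm at most
$$e^{K(k+1)}(k!)^{-1/6}\prod_{l=1}^kC_{i_li_{l-1}}.$$
Thus $\|M_{r,t}(v,j)\|_3\le B_{vj}$, where $B=\sum_{k\ge0}e^{K(k+1)}(k!)^{-1/6}C^k$. This matrix has bounded row sums, and Hölder's inequality gives (a).

*Part (b).* For $h$ at time $r$, let
$$\Gamma_i(h)^2=\frac1n\sum_{t=r+1}^T\mathbf E_hG_{i,t}^2.$$
Given $H_{t-1}$ and $I_t=i$, the variable $F_t(H_t)$ takes its largest and smallest values with probability at least $b$ each. Its conditional variance is therefore at least $bG_{i,t}^2/2$. The martingale $F_t(H_t)$ has total variance at most $1/4$. Together with Cauchy–Schwarz, this gives
$$\sum_i\Gamma_i(h)^2\le\frac1{2b},\qquad\frac1n\sum_t\|G_{i,t}\|_{2,h}\le\sqrt{m/n}\;\Gamma_i(h). \tag{8}$$

First consider $j\notin S$. Iterate (7) as before, but leave the terms $G_{i,t}$ with $i\in S$ unexpanded. Since $g_{k,T}=0$ for $k\notin S$, we obtain
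$$g_{j,r}(h)\le\sum_t\sum_k\sum_{i\in S}\frac{C_{ik}}n\,\mathbf E_h[M_{r,t-1}(k,j)\,G_{i,t}]\le K\sum_{i\in S}(CB)_{ij}\Gamma_i(h).$$
The matrix $CB$ has bounded row sums. So by (8),
$$\sum_{j\notin S}\|g_{j,r}\|_{L^2(\nu)}\le K\sum_{i\in S}\|\Gamma_i\|_{L^2(\nu)}\le K\sqrt\omega\le K\sqrt{\omega n/m}.$$

For $j\in S$, we will show that
$$g_{j,r}(h)\le K\sqrt{n/m}\,\Big(\Gamma_j(h)+\sum_iC_{ij}\Gamma_i(h)+n^{-1/2}\Big). \tag{9}$$
The Euclidean operator norm of $C$ is at most $\sqrt{\alpha\chi}$. So (8) and (9) give $\sum_{j\in S}g_{j,r}(h)^2\le Kn/m$, and Cauchy–Schwarz over $S$ finishes (b).

To prove (9), let $h'$ differ from $h$ only in variable $j$, and fix $t\in(r,T]$. Run the sampler from $h'$, except that step $t$ appends an unchanged row. Call the resulting histories $\tilde H'_s$.

For any $y$ at time $t-1$, we have $|F_t(y^\circ)-F_{t-1}(y)|\le\frac1n\sum_iG_{i,t}(y)$. Hence
$$|\mathbf EF_T(\tilde H'_T)-F_r(h')|\le\frac1n\sum_i\mathbf E_{h'}G_{i,t}.$$
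By (8) applied at $h'$, the average of the right side over $t$ is at most $K/\sqrt m$.

Next, build $\tilde H_s$ from $h$ using the same updates, except that step $t$ writes to $j$ its current value in $\tilde H'_{t-1}$. The two histories differ only in variable $j$, and their rows agree from row $t$ on. Therefore
$$\mathbf EF_T(\tilde H'_T)-F_r(h)=\sum_{s=r+1}^T\mathbf E[F_s(\tilde H_s)-F_{s-1}(\tilde H_{s-1})].$$
By (4), a term with $s\ne t$ is at most $\frac1n\sum_iC_{ij}\mathbf EG_{i,s}(\tilde H_{s-1})$ in absolute value. The term with $s=t$ is at most $\mathbf E[(G_{j,t}+\frac1n\sum_iG_{i,t})(\tilde H_{t-1})]$.

Let $Z=Z_{\{j\}}$ over the steps $(r,T]$. By (3), the expectation of a nonnegative function of $\tilde H_{s-1}$ is at most its expectation under $\mathbf P_h$ with an extra factor. This factor is $Z$ if $s\le t$, and $Z\frac nb\mathbf 1\{I_t=j\}$ if $s>t$.

Average over $t$ and use $\sum_t\mathbf 1\{I_t=j\}\le Z$. The result is
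$$|F_r(h')-F_r(h)|\le\frac K{\sqrt m}+\frac1n\sum_{s,i}C_{ij}\,\mathbf E_h\Big[\Big(Z+\frac{nZ^2}{bm}\Big)G_{i,s}\Big]+\frac1m\sum_t\mathbf E_h\Big[Z\Big(G_{j,t}+\frac1n\sum_iG_{i,t}\Big)\Big].$$
Cauchy–Schwarz, Lemma 1 and (8) now give (9). ∎

The proofs of Lemmas 4 and 6 use a weighted directed graph on cells, which depends on numbers $\kappa_s\ge1$. Each cell $(i,s)$ with $s\ge1$ has

- an edge of weight $1-1/(\kappa_sn)$ to $(i,s-1)$;
- for each $j$, an edge of weight $\kappa_sC_{ij}/n$ to $(j,\rho(j,s))$.

We write $w(c',c)$ for the weight of the edge from $c'$ to $c$. The weight of a path is the product of its edge weights.

**Proof of Lemma 4.** Put $\theta=1+1/\chi$. Choose $\eta,\sigma>0$ so small that $\kappa=e^{3\eta}$ satisfies
$$1/\kappa-\kappa e^{\sigma\Lambda}/\theta\ge\sigma. \tag{10}$$
We use the graph with every $\kappa_s=\kappa$.

Let $\Psi_s=P_{s,t}\Psi$. Let $D_s(c)$ be the maximum of $\log(\Psi_s(h')/\Psi_s(h))$ over pairs that differ only in cell $c$, and abbreviate $D(i,s)=D_s(i,s)$. By assumption, $D_t(c)\le\delta\,\mathrm{wt}_t(c)$.

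*One step.* Suppose that $D(i,s)\le\eta$ for all $i$. We claim that, for $c=(j,r)$ with $r<s$,
$$D_{s-1}(c)\le D_s(c)+\mathbf 1\{r=s-1\}\Big(1-\frac1{\kappa n}\Big)D(j,s)+\mathbf 1\{\rho(j,s)=r\}\frac\kappa n\sum_iC_{ij}D(i,s). \tag{11}$$

Let $h,h'$ at time $s-1$ differ only in $c$, and put $x=\mathbf 1\{r=s-1\}D(j,s)$. For $z=(i,a)$, the histories $hz$ and $h'z$ differ in $c$. They also differ in $(j,s)$ when $r=s-1$ and $i\ne j$, and nowhere else. Hence
$$\Psi_{s-1}(h')\le e^{D_s(c)+x}\Big[\sum_zp_s(z\mid h')\Psi_s(hz)-(1-e^{-x})\sum_ap_s((j,a)\mid h')\Psi_s(h(j,a))\Big].$$
Every $\Psi_s(hz)$ is within a factor $e^\eta$ of $\Psi_s(h^\circ)$, and so is their average $\Psi_{s-1}(h)$. This has two consequences.

- We have $\operatorname{osc}_a\Psi_s(h(i,a))\le e^{2\eta}D(i,s)\Psi_{s-1}(h)$. By (4), the first sum is at most $\Psi_{s-1}(h)\big(1+\mathbf 1\{\rho(j,s)=r\}\frac\kappa n\sum_iC_{ij}D(i,s)\big)$.
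- The subtracted term is at least $x\,\Psi_{s-1}(h)/(\kappa n)$.

Taking logarithms gives (11).

*Iteration.* Set $K_1=(\Lambda+2)\chi^3e^{\sigma\Lambda}$ and $\delta_0=\eta/K_1$. We show by downward induction on $r$ that
$$D(j,r)\le K_1\delta e^{-\sigma(t-r)/n}. \tag{12}$$
The induction hypothesis makes (11) valid for all steps $s>r$. Summing it over steps gives, for every cell $c$ in rows $r,\dots,t$,
$$D(c)\le\delta\,\mathrm{wt}_t(c)+\sum_{c'}w(c',c)D(c'),$$
where $c'$ ranges over rows up to $t$. Hence $D(j,r)\le\delta\sum_c\mathrm{wt}_t(c)W(c)$, where $W(c)$ is the total weight of the paths from $c$ to $(j,r)$.

The vector $q^{\mathsf T}=\mathbf 1^{\mathsf T}(\mathrm{Id}-C)^{-1}$ has entries in $[1,\chi]$, and $q^{\mathsf T}C=q^{\mathsf T}-\mathbf 1^{\mathsf T}\le(1-1/\chi)q^{\mathsf T}$. So the columns of $C^k$ have sum at most $\chi(1-1/\chi)^k$.

Let $Y$ be column $j$ of $\sum_{k\ge0}\theta^kC^k$. Then $Y_j\ge1$, $\theta CY\le Y$ and $\sum_iY_i\le\chi^3$. The function $W$ vanishes in rows before $r$. By (10) and induction on $s\ge r$,
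$$W(i,s)\le e^{-\sigma(s-r)/n}Y_i.$$
Cells of positive weight lie in rows at least $t-L$, and each variable has total weight at most $\Lambda+2$. This proves (12).

*Conclusion.* Let $c$ be any cell in a row at most $r$, and sum (11) over $s\in(r,t]$. The steps that read $c$ satisfy $s\le r+L+1$. Also $\mathrm{wt}_t(c)\le\mathrm{wt}_r(c)$, and $\mathrm{wt}_t(c)=0$ if $t>r+L$. Since the columns of $C$ have sum at most $\chi$, (12) gives
$$D_r(c)\le K\delta e^{-\sigma(t-r)/n}\,\mathrm{wt}_r(c).$$
Changing one cell at a time proves the lemma. ∎

**Proof of Lemma 5.** Write $d=d(h,h')$. We first prove a crude inequality, then improve its dependence on $d$, and then improve its exponent.

*Step 1.* Let $\ell_0=2n+L$. We claim that, for $0\le\varphi\le1$,
$$P_{t,t+\ell_0}\varphi(h')\le e^{K_2d}\big(P_{t,t+\ell_0}\varphi(h)\big)^{1/2}. \tag{13}$$

Let $J$ be the set of variables on which the last rows of $h$ and $h'$ differ, and let $k=|J|\le d$. Consider a sequence $\mathbf z$ of $\ell_0$ updates applied to $h'$. Call one of its first $2n$ positions *spare* if a later position among the first $2n$ updates the same variable.

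There are at least $n$ spare positions. So there are at least $n!/(n-k)!\ge(n/e)^k$ ways to assign distinct spare positions to the members of $J$.

Given such an assignment, replace the update at the position assigned to $j$ by $(j,a_j)$, where $a_j$ is the value of $j$ in row $t+2n$ of $h'\mathbf z$. Call the new sequence $\tilde{\mathbf z}$. No variable loses its last update among the first $2n$. Hence $h\tilde{\mathbf z}$ and $h'\mathbf z$ agree from row $t+2n$ on, and $\varphi$ takes the same value on both.

Let $J_s$ consist of $J$, the variables of the $k$ removed updates, and the variables for which step $s$ reads a cell where $h$ and $h'$ differ. The two runs read the same values outside $J_s$. Also $\sum_s|J_s|\le2k\ell_0+nd\le Knd$.

Apply (3) at the unchanged positions and the bound $1/b$ at the replaced ones. This gives $\mathbf P_{h'}(\mathbf z)\le Z(\tilde{\mathbf z})\,\mathbf P_h(\tilde{\mathbf z})$, with $Z$ as in Lemma 1.

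The sequence $\mathbf z$ can be recovered from $\tilde{\mathbf z}$, the assignment and the list of removed updates. There are at most $(n|\mathcal A|)^k\le(n/b)^k$ such lists. Given $\tilde{\mathbf z}$, there are at most $Z(\tilde{\mathbf z})$ assignments, since each $j$ must be assigned a position that updates $j$. Therefore
$$P_{t,t+\ell_0}\varphi(h')\le(e/b)^k\max_{\text{lists}}\mathbf E_h[Z^2\varphi].$$
Cauchy–Schwarz and Lemma 1 give (13).

*Step 2.* Let $K_3\ge1$ be the constant in Lemma 4. Put $\delta_1=\delta_0/K_3$ and $Q=\max(2,2K_2/\delta_0)$. We claim that there is $\ell_1\le Kn$ such that, for all $t$ and $0\le\varphi\le1$,
$$P_{t,t+\ell_1}\varphi(h)\ge e^{-\delta_1d}\big(P_{t,t+\ell_1}\varphi(h')\big)^Q. \tag{14}$$

Let $t'=t+\ell_1-\ell_0$ and $U=P_{t',t+\ell_1}\varphi$. We may assume that $U$ is not identically zero. The function
$$\hat U(y)=\max_{y'}e^{-\delta_0d(y,y')}U(y')$$
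is $\delta_0$-smooth. By (13), it satisfies $\hat U^Q\le U\le\hat U$.

By Lemma 4, we can choose $\ell_1$ so that $P_{t,t'}\hat U$ is $(\delta_1/Q)$-smooth. Jensen's inequality then gives
$$P_{t,t'}U(h)\ge\big(P_{t,t'}\hat U(h)\big)^Q\ge e^{-\delta_1d}\big(P_{t,t'}U(h')\big)^Q,$$
which is (14).

*Step 3.* Let $m=\lceil4Q\rceil$, $\ell=m\ell_1$ and $t_k=t+k\ell_1$. Let $A$ be an event at time $t_m$ that depends only on cells of positive weight. Put $U_k=P_{t_k,t_m}\mathbf 1_A$, and suppose that $p=U_0(h')>0$. Let $\Theta=p^{-1/m}$.

On a run from $h'$ that ends in $A$, the $m$ ratios $U_k(H_{t_k})/U_{k-1}(H_{t_{k-1}})$ have product $\Theta^m$. So one of them is at most $\Theta$. Hence there is a fixed $k$ for which the function
$$V(y)=\mathbf E_y\big[U_k(H_{t_k})\,\mathbf 1\{U_k(H_{t_k})\le\Theta U_{k-1}(y)\}\big],$$
defined at time $t_{k-1}$, satisfies $\mathbf E_{h'}V\ge p/m$.

For each $y$ with $U_{k-1}(y)>0$, apply (14) to the function $U_k\mathbf 1\{U_k\le\Theta U_{k-1}(y)\}/(\Theta U_{k-1}(y))$. This shows that, for every $y'$,
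$$U_{k-1}(y')\ge\Theta^{1-Q}\hat V(y'),\qquad\text{where }\ \hat V(y')=\max_{y:\,U_{k-1}(y)>0}e^{-\delta_1d(y,y')}\,V(y)^QU_{k-1}(y)^{1-Q}.$$

The function $\hat V$ is $\delta_1$-smooth, so $P_{t,t_{k-1}}\hat V$ is $\delta_0$-smooth by Lemma 4. By Hölder's inequality,
$$\mathbf E_{h'}\hat V\ge(\mathbf E_{h'}V)^Q(\mathbf E_{h'}U_{k-1})^{1-Q}\ge p\,m^{-Q}.$$
Combining these facts,
$$\mathbf P_h(A)\ge\Theta^{1-Q}e^{-\delta_0d}\,p\,m^{-Q}\ge m^{-Q}e^{-\delta_0d}p^{5/4}.$$
Thus $\mathbf P_{h'}(A)\le Ke^{\delta_0d}\,\mathbf P_h(A)^{4/5}$, which also holds when $p=0$.

Finally, apply this to the events $\{\varphi>x\}$. By Markov's inequality,
$$\mathbf E_{h'}\varphi\le Ke^{\delta_0d}\int_0^\infty\min\Big(1,\big(\|\varphi\|_{4/3,h}/x\big)^{16/15}\Big)dx=16Ke^{\delta_0d}\|\varphi\|_{4/3,h}.\qquad∎$$

**Proof of Lemma 6.** The last claim follows from the first. Given states $x,x'$, let $\nu_\theta$ choose each entry independently, from $x'$ with probability $\theta$ and from $x$ otherwise. Then $|\frac{d}{d\theta}\nu_\theta(F_0)|\le\sum_j\nu_\theta(g_{j,0})$, and we integrate over $\theta\in[0,1]$.

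For the first claim, set
$$t_1=T-n,\qquad t_2=t_1-\ell,\qquad t_0=t_2-L-1.$$
If $T=0$, the sum is at most $\omega\le\sqrt{\omega n}$. If $T\ge1$ and $t_0<0$, then $T\le Kn$ and Lemma 3(b) suffices. So assume $t_0\ge0$.

*Smooth upper bounds.* For each variable $v$, define
$$\Phi_v(h)=\max_{h'}e^{-\delta_0d(h,h')}\,P_{t_2,t_1}\big(g_{v,t_1}^{3/2}\big)(h'),\qquad\Psi_{v,s}=(P_{s,t_2}\Phi_v)^{2/3}\quad(s\le t_2).$$
Discard any $v$ with $\Phi_v\equiv0$. The remaining $\Phi_v$ are $\delta_0$-smooth. We need three properties.

First, Jensen's inequality and Lemma 5 give $\|\Psi_{v,0}\|_{L^2(\nu)}^2\le K\,\mathbf E\,g_{v,t_1}(H_{t_1})^2$ for the sampler started from $\nu$. By Lemma 3(b),
$$\sum_v\|\Psi_{v,0}\|_{L^2(\nu)}\le K\sqrt\omega. \tag{15}$$

Second, Lemma 3(a) gives
$$g_{j,s}\le\sum_vB_{vj}\Psi_{v,s}\qquad(t_0<s\le t_2). \tag{16}$$

Third, by Lemma 4, altering at most three variables changes $\Psi_{v,s}$ by a factor of at most $e^{\eta_s}$, where $\eta_s=Ke^{-\sigma(t_2-s)/n}$. So if $h$ is at time $s-1$ and $y$ differs from $h^\circ$ in at most two variables, then
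$$e^{-\eta_s}\le\frac{\Psi_{v,s}(y)}{P_{s-1,s}\Psi_{v,s}(h)}\le e^{\eta_s},\qquad\text{and}\qquad P_{s-1,s}\Psi_{v,s}\le\Psi_{v,s-1}. \tag{17}$$
The last inequality is Jensen's.

*The recursion.* We construct numbers $A^v_s(c)$ such that
$$|F_s(h')-F_s(h)|\le\sum_vA_s^v(c)\,\Psi_{v,s}(h)\quad\text{whenever }h,h'\text{ differ only in }c. \tag{18}$$
For $t_0<s\le t_2$, (16) lets us take $A^v_s(j,s)=B_{vj}$. A cell $c$ in a row at most $t_0$ has weight zero at time $t_2$, so we take $A^v_{t_2}(c)=0$.

Now let $c=(j,r)$ with $r\le t_0$, and proceed downward through the steps $r<s\le t_2$. If $h,h'$ at time $s-1$ differ only in $c$, then (4) gives
$$|F_{s-1}(h')-F_{s-1}(h)|\le\sum_zp_s(z\mid h)|F_s(h'z)-F_s(hz)|+\frac{\mathbf 1\{\rho(j,s)=r\}}n\sum_iC_{ij}\operatorname{osc}_aF_s(h'(i,a)).$$
By (17) and (18), each oscillation is at most $e^{\eta_s}\sum_vA^v_s(i,s)\Psi_{v,s-1}(h)$.

If $r<s-1$, then $hz$ and $h'z$ differ only in $c$. If $r=s-1$, they also differ in $(j,s)$ unless $z$ updates $j$. When both cells differ, we pass from $hz$ to $h'z$ by changing $(j,s)$ first and $c$ second. By (17),
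$$\sum_{z\text{ not updating }j}p_s(z\mid h)\Psi_{v,s}(hz)\le\Big(1-\frac{e^{-\eta_s}}n\Big)\Psi_{v,s-1}(h).$$
So (18) holds at time $s-1$ with
$$A^v_{s-1}(c)=\mathbf 1\{\rho(j,s)=r\}\frac{e^{\eta_s}}n\sum_iC_{ij}A^v_s(i,s)+\begin{cases}A^v_s(c),&r<s-1,\\[2pt] e^{\eta_s}A^v_s(c)+\big(1-\frac{e^{-\eta_s}}n\big)A^v_s(j,s),&r=s-1.\end{cases}$$

Abbreviate $A^v(j,r)=A^v_r(j,r)$, and use the graph on cells with $\kappa_s=e^{2\eta_s}$. Since $\eta_s$ increases with $s$, the recursion gives
$$A^v(c)\le\sum_{c'}w(c',c)A^v(c')$$
for every cell $c$ in a row at most $t_0$.

Let $u(c)$ be the total weight of the paths from $c$ to row $0$. Iterating the last inequality gives
$$\sum_jA^v(j,0)\le\sum_{c'\to c}A^v(c')\,w(c',c)\,u(c),$$
where the sum is over edges from rows $(t_0,t_2]$ to rows at most $t_0$. These edges end in rows at least $t_0-L$. Those leaving the cells of any one variable have total weight at most $K$. Since $\sum_iB_{vi}\le K$, we obtain
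$$\sum_jA^v(j,0)\le K\max\{u(i,s):\ 1\le i\le n,\ \max(0,t_0-L)\le s\le t_0\}. \tag{19}$$

*Decay of the path weights.* Put $U(i,s)=e^{\gamma s/n}u(i,s)$. Then $U(i,0)=1$, and
$$U(i,s)\le e^{\gamma/n}\Big[\Big(1-\frac1{\kappa_sn}\Big)U(i,s-1)+\frac{\kappa_s}n\sum_jC_{ij}e^{\gamma\tau_{j,s}/n}\,U(j,\rho(j,s))\Big].$$
Suppose that $U(j,r)\le M y_{j,r}$ for all $j$ and all $r<s$. Using (5), $\kappa_s\le K$ and $\tau_{j,s}\le\Lambda n$, we get
$$U(i,s)\le M\Big(y_{i,s}+\frac{K(\epsilon_0+\kappa_s-1)}n\Big).$$
Since $y_{i,s}\ge1/2$ and $\sum_{s\le t_2}(\kappa_s-1)\le Kn$, induction gives
$$U(i,s)\le2y_{i,s}\prod_{r\le s}\Big(1+\frac{K(\epsilon_0+\kappa_r-1)}n\Big)\le Ke^{K\epsilon_0T/n}.$$

Because $T-(t_0-L)\le Kn$, the right side of (19) is at most $K\exp(-\gamma T/n+K\epsilon_0T/n)$. By (18) at time $0$, we have $g_{j,0}\le\sum_vA^v(j,0)\Psi_{v,0}$. Taking $L^2(\nu)$ norms, summing over $j$ and applying (15) proves the lemma. ∎
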